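# When Does ZIN Learn Invariance with Nonlinear Feature Extractors?

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary variables such as time or location can stand in for environment labels in invariant learning. Lin, Zhu, Tan and Cui proved that their method, ZIN, identifies invariant features when the feature extractor selects coordinates or is linear, and left the nonlinear case open. We settle this case at the population level for classification with cross-entropy loss. For arbitrary measurable extractors and an arbitrary injective mixing of the features, we give a condition under which ZIN recovers the invariant predictor, with an explicit error bound and only two inferred environments. Under mild regularity, the condition is also necessary. For binary labels and anti-causal spurious features, we reduce it to an explicit test when there are two environments or one binary spurious attribute. In the latter case, recovery fails exactly when the attribute's two class-conditional rates vary along a line of negative slope, provided the attribute is predictive and the invariant predictor has full range. The results also apply to invariant risk minimization with known environments.

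## 1 Introduction

A model trained on pooled data may rely on correlations that change after deployment. Invariant learning tries to avoid this by asking for a representation on which one classifier is optimal in every environment [2, 3]. Since environment labels are often missing, Lin et al. [1] proposed ZIN, which infers environments adversarially from auxiliary information $Z$.

Their main result [1, Theorem 2] gives conditions under which ZIN identifies the invariant features. It assumes that these features are coordinates of the input and that the extractor is a $0/1$ mask. Their appendix treats linear maps. In applications, however, the features are mixed nonlinearly and the extractor is a neural network. Lin et al. name this case as open, both for ZIN and for invariant risk minimization (IRM) with known environments.

In this work, we allow every measurable extractor and every injective mixing. Section 4 shows that the conditions of [1] then no longer suffice. An extractor can use the spurious feature, be *exactly* invariant, and have smaller risk than the invariant predictor (Theorem 1). This happens in the Gaussian model of Rosenfeld et al. [10], however many environments are observed.

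Section 5 gives the condition that replaces them. It is sufficient for identification (Theorem 2) and also necessary (Theorem 3), and neither result assumes a parametric model. We verify it for two families of mechanisms, and obtain an explicit classification for two environments and for a binary spurious attribute (Theorem 4).

## 2 Related Work

Sharp identification conditions are known for variable selection. Gu et al. [4] recover a nonparametric invariant regression function under a minimal heterogeneity condition, with masks as representations. Patel [6] studies minimal invariant sets of variables. Tan et al. [5] extend ZIN by inferring environments without designated auxiliary information.

For general function classes, the closest guarantees place their assumption on the set of invariant predictors itself. Toyota and Fukumizu [7] assume that every continuous representation invariant on the training domains is invariant on all domains, and ask when this holds. Yang et al. [8], using a different notion of invariance, assume that every invariant predictor is orthogonal to the structural noise. Lu et al. [9] instead fit an identifiable exponential-family generative model. We know of no earlier necessary and sufficient condition for the ZIN or IRM objective with unrestricted extractors.

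On the negative side, Rosenfeld et al. [10] construct a nonlinear predictor that nearly optimizes a penalized IRM objective but generalizes poorly. Kamath et al. [11] show that exact IRM succeeds on a two-bit version of Colored MNIST, and give another example where it prefers the wrong invariant predictor. Theorem 1 establishes exact failure for whole classes of mechanisms.

Our proofs use several known ideas. The equivalence between invariance and calibration across environments is due to Wald et al. [12] and was extended by Wu et al. [13]. Linear programming duality over calibrated predictions is standard in information design [14] and calibration theory [15]. The weight function of a binary proper loss comes from Schervish [16]. Proposition 1 draws on signed mixtures of environments [17] and on reference distributions in which the spurious feature is uninformative [18].

## 3 Preliminaries

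Let $X_v$, $X_s$ and $Z$ be random vectors representing the invariant features, the spurious features and the auxiliary information. We observe $X=q(X_v,X_s)$ with $q$ Borel and injective, so $X_v$ and $X_s$ are Borel functions of $X$. The label $Y$ takes $J\ge2$ values, each with positive probability.

Predictions lie in the probability simplex $\Sigma\subset\mathbb R^J$, with Euclidean norm $\|\cdot\|$. The loss is $\ell(t,y)=-\log t_y$, and $H(t)$ is the entropy of $t$. The *invariant predictor* is
$$m=m(X)=P(Y=\cdot\mid X_v).$$
We assume the following throughout. It is equivalent to Condition 1 of [1].

**Condition 1 (Invariance Preserving Condition).** $Y\perp Z\mid X_v$.

An *extractor* $\Phi$ is any Borel map of $X$ into a Euclidean space. It is *invariant* if $Y\perp Z\mid\Phi$. Write
$$f_\Phi=P(Y=\cdot\mid\Phi),\qquad \operatorname{Err}(\Phi)=\mathbb E\|f_\Phi-m\|^2 .$$

ZIN penalizes the largest reduction in risk that can be obtained by softly partitioning the data into $K\ge2$ environments through a function $\rho(Z)$ and fitting one classifier in each. Let $E_\rho$ be an environment drawn from $\rho(Z)$ with independent randomness. After optimizing over all classifiers, the population objective of [1] is
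$$\mathcal L_\lambda(\Phi)=H(Y\mid\Phi)+\lambda\Pi(\Phi),\qquad \Pi(\Phi)=\sup_\rho I(Y;E_\rho\mid\Phi)\le I(Y;Z\mid\Phi).\tag{1}$$
The extractor $\Phi_v(X)=X_v$ has value $H(Y\mid X_v)$ for every $\lambda$. If $Z$ is an environment index with at most $K$ values, (1) is the penalized form of IRM with unrestricted classifiers.

The extractors $X_v$ and $m(X)$ have the same value in (1), so the object to identify is the predictor.

**Definition 1.** ZIN *identifies the invariant predictor* if for every $r>0$ there are $\lambda,\epsilon>0$ such that every extractor with $\mathcal L_\lambda(\Phi)\le\mathcal L_\lambda(\Phi_v)+\epsilon$ has $\operatorname{Err}(\Phi)\le r$.

This covers all $\epsilon$-minimizers, and remains true for all larger $\lambda$. Proposition 3 shows that one cannot ask for $r=0$ at finite $\lambda$.

## 4 Impossibility Result

Besides Condition 1, Lin et al. require that each spurious feature be non-invariant under some partition. We first ask whether these two conditions suffice for nonlinear extractors.

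**Example.** Let $X_v=(R,U)$, where $R$ equals $0$, $1$ or "?" with probabilities $\frac14,\frac14,\frac12$, and $U$ is independent and uniform on $\{1,2,3\}$. Set $Y=R$ if $R\ne{?}$, and let $Y$ be a fair coin otherwise. The binary feature $X_s$ equals $Y$ with probability $p$, where $p=0.9$ or $p=0.99$ in two equally likely environments indexed by $Z$.

Both conditions of [1] hold, and for large $\lambda$ the best of the four masks on $(X_v,X_s)$ selects $X_v$. Now consider
$$\Phi=\begin{cases}\text{“surely }R\text{”},&R=X_s,\\ \text{“probably }R\text{”},&R=1-X_s,\\ \text{“probably }X_s\text{”},&R={?},\ U\le2,\\ \text{“probably }1-X_s\text{”},&R={?},\ U=3.\end{cases}$$
A "surely" output is always right. A correct "probably" output has probability $(2-p)/3$, and an incorrect one has probability $(2-p)/6$. By the symmetry of the labels, each "probably" output is right with probability $2/3$ for every $p$. Hence $\Phi$ is invariant.

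The risk of $\Phi$ is $(1-p/2)H(\frac13,\frac23)$. This averages $0.484$ bits in training, whereas $H(Y\mid X_v)=0.5$ bits. Thus $\Phi$ beats $\Phi_v$ for every $\lambda$ and $K$. In a test environment with $p=0.1$, its risk is $0.872$ bits.

This failure extends to broad classes of models and does not need a strong spurious correlation. We use two assumptions to state the general result. Theorems 2 and 3 need neither.

**Assumption 1.** The spurious feature is anti-causal: $(X_v,Y)\perp Z$ and $X_s\perp X_v\mid(Y,Z)$.

**Assumption 2.** The law of $X_v$ has no atoms, and the support of $m(X)$ is all of $\Sigma$.

Under Assumption 1, let $P_y^z$ be the law of $X_s$ given $Y=y$ and $Z=z$. The pooled class-conditional law is $P_y=\mathbb E P_y^Z$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, together with one of the following.*

*(a) $Y\in\{0,1\}$, and there are $\theta\in(0,1)$ and a Borel function $\psi$ with finitely many values such that*
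$$\int\psi\,dP_0\ne\int\psi\,dP_1,\qquad \theta\int\psi\,dP_0^Z+(1-\theta)\int\psi\,dP_1^Z\ \text{ is a.s. constant.}\tag{2}$$

*(b) $Z$ has finitely many values, and the measures $(P_y^z)_{y,z}$ are linearly independent.*

*Then some invariant extractor has $H(Y\mid\Phi)<H(Y\mid X_v)$. In particular, ZIN does not identify the invariant predictor for any $K$.*

The proof is in Appendix A.1. Case (a) includes the coloring mechanism of Colored MNIST, with $\psi$ the color and $\theta=\frac12$.

Case (a) also includes the model of [10]. There $X_v\mid Y\sim\mathcal N((2Y-1)\mu_v,\sigma_v^2I)$ with $\mu_v\ne0$, and $P_y^z=\mathcal N((2y-1)\mu(z),\sigma(z)^2I)$. If $P_0\ne P_1$, let $\psi$ be the sign of the difference of their densities. This function is odd, so (2) holds with $\theta=\frac12$, even for a continuum of environments.

## 5 Learning Invariance with Nonlinear Extractors

### 5.1 Method

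Given the whole input, the expected loss is generally not minimized at $m(X)$, because $X_s$ carries further information about $Y$. We look for a term to add to the loss that moves the minimizer to $m(X)$ and has mean zero for every invariant predictor. This term is used only in the analysis, and the ZIN objective is unchanged.

A *correction* is a function
$$g(t,y,z)=\sum_{i=1}^N a_i(z)h_i(t,y),$$
where the $a_i$ are bounded and Borel, and the $h_i$ are real Borel functions satisfying
$$\sum_yt_yh_i(t,y)=0,\qquad\sum_yt_yh_i(t,y)^2\le1\qquad(t\in\Sigma).\tag{3}$$
Its size is $|g|=\sum_i(\sup a_i-\inf a_i)$. The corrected regret of predicting $t$ at $x$ is
$$D_g(x,t)=\mathbb E\big[\ell(t,Y)+g(t,Y,Z)-\ell(m,Y)-g(m,Y,Z)\,\big|\,X=x\big].$$
It is computed from a fixed regular conditional law and may equal $+\infty$.

### 5.2 Sufficient Conditions for Identifiability

**Condition 2 (Loss Correction Condition).** For every $r>0$ there are a correction $g$, a constant $c>0$ and a function $\xi\ge0$ with $\mathbb E\xi(X)\le r$ such that, for almost every $x$,
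$$D_g(x,t)\ge c\big(\|t-m(x)\|^2-\xi(x)\big)\qquad\text{for all }t\in\Sigma.\tag{4}$$

The condition does not quantify over extractors. Once $g$ is chosen, it is checked one input at a time.

**Theorem 2 (Identifiability with Nonlinear Extractors).** *If $(g,c,\xi)$ satisfies (4), then for every $K\ge2$, every $\lambda>0$ and every extractor $\Phi$,*
$$\operatorname{Err}(\Phi)\le\mathbb E\xi(X)+\frac1c\left(\mathcal L_\lambda(\Phi)-\mathcal L_\lambda(\Phi_v)+\frac{|g|^2}{8\lambda}\right).\tag{5}$$
*Consequently, under Conditions 1 and 2, ZIN identifies the invariant predictor.*

The proof is in Appendix A.2. Since (5) holds for each $\Phi$, it also applies to near-minimizers within any restricted class, such as a family of networks, whose best objective value is close to or below $\mathcal L_\lambda(\Phi_v)$.

### 5.3 Necessary Conditions for Identifiability

We next show that Condition 2 cannot be weakened. A *randomized prediction* is a $\Sigma$-valued variable $T$ with $T\perp(Y,Z)\mid X$. It is *calibrated* if $P(Y=\cdot\mid T,Z)=T$.

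**Lemma 1.** *Condition 2 holds if and only if every calibrated randomized prediction with $\mathbb E\ell(T,Y)\le H(Y\mid X_v)$ equals $m(X)$ almost surely.*

**Theorem 3.** *Suppose that the law $P_X$ of $X$ has no atoms, and that $P_{X\mid Z=z}\ll P_X$ for almost every $z$. If ZIN identifies the invariant predictor for some $K\ge2$, then Condition 2 holds.*

The proofs are in Appendices A.3 and A.4. The absolute continuity holds, for example, when $Z$ is discrete or $(X,Z)$ has a density. Under these hypotheses Condition 2 is necessary and sufficient, and identifiability does not depend on $K$.

### 5.4 Choice of the Auxiliary Information

We now describe how the data must vary with $Z$. The first result allows any number of classes and does not use Assumption 1. Let $P$ be the law of $(X,Y)$. Let $\mathcal V$ be the total-variation closure of the signed measures
$$P^a(dx,y)=\mathbb E\big[a(Z)\mathbf 1\{X\in dx,\,Y=y\}\big],\qquad a\text{ bounded}.$$

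**Proposition 1 (Separate variation).** *Let $Q(dx,y)=w(x)m_y(x)P_X(dx)$ for some positive integrable $w$. If $\mathbf 1\{y=j\}(Q-P)\in\mathcal V$ for each class $j$, then Condition 2 holds.*

*In particular, it holds under Assumption 1 if $P_y^z=\mathcal N(\mu_y(z),\Gamma_y)$, each $\Gamma_y$ is positive definite, and the support of $(\mu_y(Z))_y$ has nonempty interior.*

Thus ZIN succeeds in the Gaussian model when the class means move separately, although it fails when they are tied by $\mu_0=-\mu_1$. For binary labels, one direction of variation can be enough.

**Proposition 2 (Aligned variation).** *Suppose Assumption 1 holds, $Y\in\{0,1\}$, and $P_0,P_1$ have positive densities $p_0,p_1$ with respect to a common measure. Suppose there are a bounded $a$ and $u_0,u_1\ge0$ with $u_0+u_1=1$ such that*
$$\mathbb E\big[a(Z)P_y^Z\big]=u_y(P_0-P_1),\qquad y=0,1.\tag{6}$$
*Then Condition 2 holds. If moreover $c\le p_1/p_0\le1/c$ for some $c>0$, then (5) holds with $\xi=0$ and $|g|=\sup a-\inf a$.*

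In two basic settings, Theorem 1(a) and Proposition 2 cover all cases.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $Y\in\{0,1\}$, and $P_0,P_1$ are distinct and mutually absolutely continuous.*

*(a) Let $Z$ take two values, $1$ and $2$. ZIN identifies the invariant predictor if and only if*
$$P_y^1-P_y^2=d_y(P_1-P_0),\qquad y=0,1,$$
*for real numbers $d_0,d_1$, not both zero, with $d_0d_1\ge0$.*

*(b) Let $Z$ be arbitrary, and let $P_y^z=(1-\pi_y(z))G_0+\pi_y(z)G_1$ for two fixed laws $G_0,G_1$. ZIN identifies the invariant predictor if and only if $(\pi_0(Z),\pi_1(Z))$ is not almost surely contained in a line of strictly negative slope.*

*The "if" statements do not need Assumption 2.*

In (b), $\pi_y(z)$ is the rate of a binary attribute, such as color or background, and $G_0,G_1$ describe how it appears in the input.

For illustration, take a binary $X_s$ and two equally likely environments. If their rates $(\pi_0,\pi_1)$ are $(0.1,0.9)$ and $(0.3,0.7)$, ZIN fails under Assumption 2. If the rates are $(0.1,0.7)$ and $(0.3,0.9)$, the pooled data have the same law, but (6) holds with $a=\pm3$ and $u_0=u_1=\frac12$. Taking $c=\frac14$ gives
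$$\mathcal L_\lambda(\Phi)\le\mathcal L_\lambda(\Phi_v)+\epsilon\quad\Longrightarrow\quad\operatorname{Err}(\Phi)\le4\epsilon+\frac{18}{\lambda}\tag{7}$$
for every law of $(X_v,Y)$ and every mixing $q$. The order in $\lambda$ cannot be improved.

**Proposition 3.** *In the setting of (7), there are a law of $(X_v,Y)$ and $c'>0$ such that, for every $\lambda\ge1$, some extractor has $\mathcal L_\lambda(\Phi)<\mathcal L_\lambda(\Phi_v)$ and $\operatorname{Err}(\Phi)\ge c'/\lambda$.*

The results of this subsection are proved in Appendices A.5–A.8.

Shifts in $X_v$ can also be accommodated. Suppose that the values of $Z$ split into countably many strata and that Condition 2 holds within each. A calibrated prediction is calibrated within each stratum, so Lemma 1 gives Condition 2 overall. The law of $X_v$ may differ arbitrarily between strata.

In summary, *for a binary spurious attribute, useful auxiliary information makes the attribute more common in both classes, or changes its rate in one class alone. Changing only the strength of a symmetric correlation is not enough.*

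## 6 Concluding Remarks

We have extended the identifiability theory of ZIN from masks and linear maps to all measurable extractors, with a condition that is sufficient and, under mild regularity, necessary. The condition fails for two standard mechanisms, yet two suitable environments can satisfy it.

Our results concern the population objective with cross-entropy loss and finitely many labels. We do not address sample complexity or optimization. An explicit test like Theorem 4 for general spurious mechanisms remains open.

## A Proofs

We use two classical results.

**Purification [19].** Let $\mu$ be a finite atomless measure, let $\phi_1,\dots,\phi_N$ be integrable, and let $k_1,\dots,k_n\ge0$ be measurable with sum $1$. Then there is a measurable partition $(A_j)$ with $\int_{A_j}\phi_i\,d\mu=\int k_j\phi_i\,d\mu$ for all $i,j$.

**Minimax [20].** Let $\mathcal M$ be compact and convex, and let $\mathcal K$ be convex. If $F:\mathcal M\times\mathcal K\to\mathbb R$ is affine in each argument and continuous in the first, then $\inf_{\mathcal K}\max_{\mathcal M}F=\max_{\mathcal M}\inf_{\mathcal K}F$.

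For binary labels we identify $t$ with $t_1$ and write
$$\tau=\log\frac t{1-t},\qquad\kappa(\tau)=te^{-\tau/2}=(1-t)e^{\tau/2}=\frac1{2\cosh(\tau/2)}.$$
Primes on functions denote derivatives in $\tau$. Thus $\ell(t,1)'=-(1-t)$ and $\ell(t,0)'=t$.

### A.1 Proof of Theorem 1

Let $O$ be the relative interior of $\Sigma$. A real function $L(t,y)$, defined for $t\in O$, is *proper* if $\sum_yt_y(L(u,y)-L(t,y))\ge0$ for all $t,u\in O$.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold and $X_s$ has finitely many values. Put $p_y(s\mid z)=P_y^z(\{s\})$. Suppose no invariant extractor has $H(Y\mid\Phi)<H(Y\mid X_v)$. Then there is $\gamma(t,y,z)$, bounded and measurable in $z$ for each $t\in O$, with $\sum_yt_y\gamma(t,y,z)=0$, such that the functions*
$$\ell_s(t,y)=\mathbb E\big[p_y(s\mid Z)\,(\ell(t,y)+\gamma(t,y,Z))\big]$$
*are all proper and satisfy $\sum_s\ell_s=\ell$.*

*Proof.* For $t,u\in O$, define a bounded $\mathbb R^J$-valued function of $z$ by
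$$e_u(s,t)=n-\Big(\sum_yn_y\Big)u,\qquad n_y(z)=t_y\,p_y(s\mid z).$$
It measures the miscalibration contributed to the prediction $u$ by inputs with $m=t$ and $X_s=s$. Note that $\sum_se_u(s,t)=t-u$.

For fixed $u$, these functions span a finite-dimensional space $F_u\subset L^2(P_Z;\mathbb R^J)$. Let $F$ be the algebraic direct sum of the spaces $F_u$ over $u\in O$.

A *move* $(s,t,u)$ changes the prediction on these inputs from $t$ to $u$. Its *effect* in $F$ is $e_u(s,t)\in F_u$ minus $e_t(s,t)\in F_t$. Its *cost* is
$$\sum_yt_yP_y(\{s\})\big(\ell(u,y)-\ell(t,y)\big).$$
Extend effects and costs linearly to finite nonnegative combinations of moves.

**Step 1: a combination with zero effect has nonnegative cost.** Suppose that coefficients $d(s,t,u)\ge0$ give zero effect and cost $-c<0$. Rescale them to have sum at most $1$. Let $\mathcal T\subset O$ be the finite set of points involved. Define a transition kernel on $\mathcal T$ by $k(u\mid t,s)=d(s,t,u)$ for $u\ne t$, with the remaining mass at $u=t$.

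Choose disjoint balls $B_t\subset O$ around the points $t\in\mathcal T$, on which $|H(\cdot)-H(t)|\le c/(2|\mathcal T|)$. Inside $B_t$, take small neighborhoods of the vertices of a simplex having $t$ in its interior. By Assumption 2, $m$ falls in each with positive probability. If they are small enough, $t$ is a convex combination of the conditional means of $m$ on them.

Hence, for one small $\delta>0$ and all $t\in\mathcal T$, there are functions $0\le\phi_t(X_v)\le\mathbf 1\{m\in B_t\}$ with $\mathbb E[\phi_tm]=\delta t$. Purification gives sets $A_t\subset\{m\in B_t\}$ of values of $X_v$ with $\mathbb E[\mathbf 1_{A_t}m]=\delta t$. Applied again, it gives for each $s$ a partition $(A_{t,u,s})_u$ of $A_t$ with
$$\mathbb E[\mathbf 1_{A_{t,u,s}}m]=\delta\,k(u\mid t,s)\,t .$$

Set $\Phi(v,s)=(1,u)$ if $v\in A_{t,u,s}$ for some $t$. Set $\Phi(v,s)=(0,m(v))$ if $v$ lies in no $A_t$. On the latter event, $P(Y=\cdot\mid\Phi,Z)=m$. On the event $\Phi=(1,u)$, Assumption 1 gives
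$$P(\Phi=(1,u),Y=\cdot\mid Z)-P(\Phi=(1,u)\mid Z)\,u=\delta\sum_{s,t}k(u\mid t,s)\,e_u(s,t).$$
The sum equals $\sum_se_u(s,u)$ plus the $F_u$-component of the total effect. Both are zero, so $\Phi$ is invariant and predicts $u$ on this event. Since $P(X_v\in A_t)=\delta$,
$$H(Y\mid\Phi)-H(Y\mid X_v)=-\delta c+\sum_t\mathbb E\big[\mathbf 1_{A_t}(H(t)-H(m))\big]\le-\delta c/2 .$$
This contradicts the hypothesis.

**Step 2: the cone $C$ of effects is a linear space.** The effects of the moves $(s,t,u)$, summed over $s$, equal $t-u\in F_u$. Choose $\eta>0$ with $\tilde t=u+\eta(u-t)\in O$. Adding $\eta^{-1}$ times the effects of the moves $(s,\tilde t,u)$, over all $s$, gives zero. Thus the negative of each generator belongs to $C$.

**Step 3: construction of $\gamma$.** For $e\in C$, let $\varphi(e)$ be the infimum of the costs of combinations with effect $e$. By Step 2 some combination has effect $-e$, and then Step 1 shows that $\varphi(e)$ is finite. The function $\varphi$ is sublinear. The algebraic Hahn–Banach theorem gives a linear functional $\Lambda\le\varphi$ on $C$, which we extend linearly to $F$.

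On $F_u$, represent $-\Lambda$ as the inner product with some $b_u\in F_u$. Put
$$\gamma(u,y,z)=b_u(z)_y-\langle b_u(z),u\rangle .$$
Then $-\Lambda(e_u(s,t))=\sum_yt_y\mathbb E[p_y(s\mid Z)\gamma(u,y,Z)]$. The inequality $\Lambda(\text{effect})\le\text{cost}$ for the moves $(s,t,u)$ says exactly that $\ell_s$ is proper.

Finally, let $\bar\gamma(u)=\mathbb E\gamma(u,\cdot,Z)$. Summing the propriety inequalities over $s$ gives
$$\mathrm{KL}(t\|u)+\langle t-u,\bar\gamma(u)\rangle\ge0 .$$
The first term is of second order as $t\to u$, so $\bar\gamma(u)$ has equal coordinates. It is also orthogonal to $u$, and hence is zero. Therefore $\sum_s\ell_s=\ell$. ∎

Replacing $X_s$ by a function of $X_s$ preserves the assumptions and only restricts the available extractors. It therefore suffices to contradict the conclusion of Lemma 2 after such a replacement.

*Proof of (a).* Replace $X_s$ by $\psi(X_s)$. For $t<u$, put $\Delta_y=\ell_s(u,y)-\ell_s(t,y)$. Propriety gives
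$$t\Delta_1+(1-t)\Delta_0\ge0\ge u\Delta_1+(1-u)\Delta_0,$$
so $\Delta_1\le0\le\Delta_0$. Since $\sum_s\ell_s=\ell$, the increments of each $\ell_s$ are dominated by those of $\ell$. Thus each $\ell_s$ is locally Lipschitz. The first-order condition for propriety then gives, almost everywhere,
$$\ell_s(t,1)'=-(1-t)w_s(\tau),\qquad\ell_s(t,0)'=t\,w_s(\tau),\qquad0\le w_s\le1.\tag{8}$$

The constraint on $\gamma$ lets us write $\gamma(t,1,z)=e^{-\tau/2}b(\tau,z)$ and $\gamma(t,0,z)=-e^{\tau/2}b(\tau,z)$. The identity $\sum_s\ell_s=\ell$ gives $\mathbb Eb(\tau,Z)=0$. By (2), the functions
$$\nu_y(\tau)=\mathbb E\Big[b(\tau,Z)\int\psi\,dP_y^Z\Big]$$
satisfy $\theta\nu_0+(1-\theta)\nu_1=0$. So $\nu_1=\theta\nu$ and $\nu_0=-(1-\theta)\nu$ for some function $\nu$. With $\bar\psi_y=\int\psi\,dP_y$, we have
$$\sum_ss\,\ell_s(t,1)=\bar\psi_1\ell(t,1)+\theta e^{-\tau/2}\nu,\qquad\sum_ss\,\ell_s(t,0)=\bar\psi_0\ell(t,0)+(1-\theta)e^{\tau/2}\nu .$$
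In particular, $\nu$ is locally Lipschitz. Let $w=\sum_ss\,w_s$, which is bounded. Differentiating and using (8) gives
$$\theta(\nu'-\nu/2)=\kappa(\bar\psi_1-w),\qquad(1-\theta)(\nu'+\nu/2)=\kappa(w-\bar\psi_0).$$

Because $0<\theta<1$, we can eliminate $\nu'$ to obtain $|\nu|\le C_0\kappa\le C_0e^{-|\tau|/2}$ for a constant $C_0$. Adding the two equations instead, with $\beta=\frac12-\theta$, gives
$$(e^{\beta\tau}\nu)'=(\bar\psi_1-\bar\psi_0)\,e^{\beta\tau}\kappa .$$
Since $|\beta|<\frac12$, the left side integrates to zero over $\mathbb R$. The right side does not, a contradiction. ∎

*Proof of (b).* By linear independence, finitely many of the vectors $(P_y^z(B))_{y,z}$, with $B$ Borel, span the whole space. Replace $X_s$ by its cell in the partition generated by these sets. The vectors $p_y(\cdot\mid z)$ are then linearly independent.

Put $L_z(t,y)=\ell(t,y)+\gamma(t,y,z)$. The regrets of the losses $\ell_s$ are nonnegative and sum to $\mathrm{KL}(t\|u)$. Hence, for every $s$,
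$$0\le\sum_{y,z}P(Z=z)\,p_y(s\mid z)\,t_y\big(L_z(u,y)-L_z(t,y)\big)\le\mathrm{KL}(t\|u).$$
Linear independence gives $|L_z(u,y)-L_z(t,y)|\le C_t\|u-t\|^2$ for $u$ near $t$. Each $L_z(\cdot,y)$ therefore has zero derivative and is constant on $O$. But then $H(t)=\sum_yt_yL_z(t,y)$ is affine, a contradiction. ∎

In both cases, the resulting extractor has zero penalty and positive error, and beats $\Phi_v$ for every $\lambda$. So Definition 1 fails.

### A.2 Proof of Theorem 2

Write $f=f_\Phi$.

**Step 1: the penalty controls the correction.** Consider one term $a(z)h(t,y)$ of $g$. Write $a=\inf a+A\rho$, where $A=\sup a-\inf a$ and $0\le\rho\le1$. Draw $E\sim\mathrm{Bernoulli}(\rho(Z))$, which is an admissible partition for every $K\ge2$.

By (3), $\mathbb E[h(f,Y)\mid\Phi]=0$ and $\mathbb Eh(f,Y)^2\le1$. The Cauchy–Schwarz and Pinsker inequalities give
$$\mathbb E[a(Z)h(f,Y)]=A\,\mathbb E\Big[h(f,Y)\big(P(E=1\mid\Phi,Y)-P(E=1\mid\Phi)\big)\Big]\le A\sqrt{I(Y;E\mid\Phi)/2}.$$
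Summing over the terms of $g$,
$$\mathbb Eg(f,Y,Z)\le|g|\sqrt{\Pi(\Phi)/2}\le\lambda\Pi(\Phi)+\frac{|g|^2}{8\lambda}.$$

**Step 2: integration of (4).** Condition 1 and (3) give $\mathbb Eg(m,Y,Z)=0$. Put $t=f(x)$ in (4) and integrate:
$$c\big(\operatorname{Err}(\Phi)-\mathbb E\xi\big)\le H(Y\mid\Phi)-H(Y\mid X_v)+\mathbb Eg(f,Y,Z).$$
Together with Step 1, this proves (5). For Definition 1, first choose $(g,c,\xi)$ with $\mathbb E\xi\le r/2$. Then choose $\epsilon$ and $\lambda$ with $\epsilon+|g|^2/(8\lambda)\le cr/2$. ∎

### A.3 Proof of Lemma 1

Write $H_v=H(Y\mid X_v)$. Suppose Condition 2 holds, and let $T$ be calibrated with risk at most $H_v$. Every correction has $\mathbb Eg(T,Y,Z)=0$. Integrating (4) at $t=T$ gives $\mathbb E\|T-m\|^2\le r$ for every $r>0$, so $T=m$.

For the converse, fix $r>0$.

**Step 1: minimax.** Randomized predictions correspond to the set $\mathcal M$ of laws of $(X,T)$ with first marginal $P_X$. This set is convex, tight and weakly closed, hence compact. If $\phi$ is bounded Borel and $\chi$ is continuous, then $\mu\mapsto\int\phi(x)\chi(t)\,d\mu$ is continuous on $\mathcal M$. This follows by approximating $\phi$ in $L^1(P_X)$ by bounded continuous functions.

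Let $\mathcal K$ be the convex cone of functions
$$k=g+\sum_{M\in\mathbb N}\alpha_M\big(\min(\ell,M)-H_v\big),$$
where the sum is finite, $\alpha_M\ge0$, and $g$ is a correction with continuous $h_i$. Put
$$u_k(x,t)=\|t-m(x)\|^2-\mathbb E[k(t,Y,Z)\mid X=x],\qquad F(\mu,k)=\int u_k\,d\mu .$$
Each $u_k$ is a finite sum of products $\phi(x)\chi(t)$ as above, so the minimax theorem applies.

If $T$ is not calibrated, some correction $a(z)\chi(t)(\mathbf 1\{y=j\}-t_j)$ with continuous $\chi$ has nonzero mean. If its risk exceeds $H_v$, so does some truncated risk. In either case, scaling gives $\inf_kF(\mu,k)=-\infty$. Otherwise $T=m$ by hypothesis, and $F(\mu,0)=0$.

Hence some $k\in\mathcal K$ has $\max_\mu F(\mu,k)<r$. By adding a small multiple of the bounded function $\min(\ell,1)-H_v$, we may assume that $\alpha=\sum_M\alpha_M>0$.

**Step 2: the pointwise inequality.** Let $\bar u(x)=\max_tu_k(x,t)$. Near-maximizers can be chosen measurably from a countable dense subset of $\Sigma$, so $\mathbb E\bar u(X)\le r$. Since $k\le g+\alpha(\ell-H_v)$,
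$$\mathbb E[\alpha\ell(t,Y)+g(t,Y,Z)\mid X=x]-\alpha H_v\ge\|t-m(x)\|^2-\bar u(x)\qquad(t\in\Sigma).$$
Define
$$\xi(x)=\bar u(x)+\mathbb E[\alpha\ell(m,Y)+g(m,Y,Z)\mid X=x]-\alpha H_v .$$
Taking $t=m(x)$ shows that $\xi\ge0$. Also $\mathbb E\xi=\mathbb E\bar u\le r$. The displayed inequality is (4) for the correction $g/\alpha$ and $c=1/\alpha$. ∎

### A.4 Proof of Theorem 3

Suppose Condition 2 fails. By Lemma 1, there is a calibrated $T$ with $\mathbb E\ell(T,Y)\le H(Y\mid X_v)$ and $r_0=\mathbb E\|T-m\|^2>0$.

**Step 1: discretization.** Let $T_n$ be the cell containing $T$ in a finite partition of $\Sigma$ into sets of diameter at most $1/n$. Then $P(Y=\cdot\mid T_n)=\mathbb E[T\mid T_n]$ is within $1/n$ of $T$. Its mean squared distance from $m$ therefore tends to $r_0$. By continuity of the entropy,
$$H(Y\mid T_n)\to H(Y\mid T,Z)=\mathbb E\ell(T,Y).$$
It follows that $I(Y;Z\mid T_n)\le H(Y\mid T_n)-H(Y\mid T,Z)\to0$.

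**Step 2: removal of the randomness.** Fix $n$, and put $k_j(x)=P(T_n=j\mid X=x)$. Apply purification to the first $N$ members of a dense sequence in $L^1(P_X)$. This gives deterministic extractors $\Phi^N$ with $\mathbf 1\{\Phi^N=j\}\to k_j$ in the weak-$*$ topology of $L^\infty(P_X)$. By absolute continuity,
$$P(\Phi^N=j,Y=y\mid Z)\to P(T_n=j,Y=y\mid Z)\quad\text{a.s.}$$
Bounded convergence shows that $H(Y\mid\Phi^N)$ and $I(Y;Z\mid\Phi^N)$ tend to their values for $T_n$. So does $\operatorname{Err}(\Phi^N)$, by weak-$*$ convergence and convergence of the posteriors on cells of positive mass.

Given $\lambda$ and $\epsilon$, choose $n$ large and then $N$ large. By (1), we obtain $\mathcal L_\lambda(\Phi^N)\le\mathcal L_\lambda(\Phi_v)+\epsilon$ and $\operatorname{Err}(\Phi^N)>r_0/2$. Thus identification fails. ∎

### A.5 Proof of Proposition 1

Let $T$ be calibrated, with kernel $k(dt\mid x)$. For bounded Borel $\chi$, the functional
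$$\mu\mapsto\iint\chi(t)\,(\mathbf 1\{y=j\}-t_j)\,k(dt\mid x)\,\mu(dx,dy)$$
vanishes on every $P^a$, and hence on $\mathcal V$.

Apply it to $\mathbf 1\{y=j\}(Q-P)$, with $\chi(t)=\min\{\ell(t,j)/(1-t_j),M\}$ for $t_j<1$ and $\chi(t)=0$ for $t_j=1$. Let $M\to\infty$ and sum over $j$. By monotone convergence, $T$ has the same integrated loss under $P$ and $Q$. This also applies to the calibrated prediction $m$. Subtracting,
$$\mathbb E\ell(T,Y)-H(Y\mid X_v)=\mathbb E\big[w(X)\,\mathrm{KL}(m\|T)\big].$$
Lemma 1 now gives Condition 2.

In the Gaussian case, take $Q=P_{X_v,Y}\otimes P_{X_s}$. It has the required form because Gaussian densities are positive. By Hahn–Banach, it suffices to show that any bounded $\psi(v,s,y)$ annihilated by all $P^a$ is annihilated by $\mathbf 1\{y=j\}(Q-P)$.

Put $\psi_y(s)=\mathbb E[\psi(X_v,s,y)\mathbf 1\{Y=y\}]$. Then
$$\sum_y\int\psi_y\,d\mathcal N(\mu_y,\Gamma_y)=0$$
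for almost every value of $(\mu_y(Z))_y$. By continuity, the identity holds on a product of open balls. Each summand is therefore constant on a ball. Completeness of the Gaussian location family makes each $\psi_y$ constant almost everywhere. The required integral is $\int\psi_j\,d(P_{X_s}-P_j)=0$. ∎

### A.6 Proof of Proposition 2

Define
$$\nu(\tau)=2\int_0^\infty e^{-\zeta}\,\kappa\big(\tau-2(u_0-u_1)\zeta\big)\,d\zeta .$$
Since $0<\kappa\le\frac12$ and $|\kappa'|\le\kappa/2$, we have $0<\nu\le1$ and $|\nu'|\le\nu/2$. Integration by parts gives $\nu/2+(u_0-u_1)\nu'=\kappa$. Hence
$$\eta=\frac{u_0(\nu/2+\nu')}{\kappa}\qquad\text{and}\qquad1-\eta=\frac{u_1(\nu/2-\nu')}{\kappa}$$
are both nonnegative.

Set $h(t,1)=\nu e^{-\tau/2}$ and $h(t,0)=-\nu e^{\tau/2}$ for $0<t<1$, and $h=0$ at the endpoints. For $0<t<1$, the two sums in (3) equal $0$ and $\nu^2$. So $g=a(z)h(t,y)$ is a correction.

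Put $\Delta=p_1-p_0$ and
$$\ell_s(t,y)=p_y(s)\ell(t,y)-u_y\Delta(s)h(t,y).$$
By Assumption 1 and (6), at $x=q(v,s)$,
$$D_g(x,t)=\frac{\sum_ym_y\big(\ell_s(t,y)-\ell_s(m,y)\big)}{\sum_ym_yp_y(s)}.$$
Differentiation gives
$$\ell_s(t,1)'=-(1-t)\big[p_1-(1-\eta)\Delta\big],\qquad\ell_s(t,0)'=t\big[p_0+\eta\Delta\big].$$
Both brackets equal $w=(1-\eta)p_0+\eta p_1$, which is at least $\min(p_0,p_1)$.

The numerator of $D_g$ thus has derivative $w\,(t-m)$, whereas $\mathrm{KL}(m\|t)$ has derivative $t-m$. Integrating from $m$ to $t$ and applying Pinsker's inequality,
$$D_g(x,t)\ge\omega(s)\,\mathrm{KL}(m\|t)\ge\omega(s)\,\|t-m\|^2,\qquad\omega=\frac{\min(p_0,p_1)}{\max(p_0,p_1)}>0 .$$
This includes $m\in\{0,1\}$, because $\ell_s(t,y)\to0$ as $t_y\to1$. If $t\ne m$ is an endpoint, then $D_g=+\infty$.

Since $\|t-m\|^2\le2$, inequality (4) holds for any $c>0$ with $\xi=2\cdot\mathbf 1\{\omega<c\}$. Letting $c\downarrow0$ gives Condition 2. If $\omega\ge c$, then $\xi=0$. ∎

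### A.7 Proof of Theorem 4

**(a)** Put $\delta_y=P_y^1-P_y^2$ and $\Delta=P_1-P_0\ne0$. If the stated relation holds, take
$$a(z)=\frac{(-1)^z}{(d_0+d_1)P(Z=z)}.$$
Then (6) holds with $u_y=d_y/(d_0+d_1)$. Proposition 2 and Theorem 2 give identification.

Conversely, suppose ZIN identifies the invariant predictor, and fix $\theta\in(0,1)$. By Theorem 1(a), every simple function annihilated by $\theta\delta_0+(1-\theta)\delta_1$ is annihilated by $\Delta$. So $\theta\delta_0+(1-\theta)\delta_1$ is a nonzero multiple of $\Delta$.

Using two values of $\theta$ shows that $\delta_y=d_y\Delta$ for some $d_0,d_1$. Since $\theta d_0+(1-\theta)d_1\ne0$ throughout $(0,1)$, these numbers are not both zero and $d_0d_1\ge0$.

**(b)** Suppose the rates lie on a line of negative slope. Then $\theta\pi_0(Z)+(1-\theta)\pi_1(Z)$ is constant for some $\theta\in(0,1)$. Theorem 1(a) applies with $\psi=\mathbf 1_B$, where $G_0(B)\ne G_1(B)$.

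Otherwise, consider the linear space
$$\mathcal U=\big\{\mathbb E[a(Z)(\pi_0(Z),\pi_1(Z))]:a\text{ bounded},\ \mathbb Ea(Z)=0\big\}\subset\mathbb R^2 .$$
Its orthogonal complement consists of the vectors $\beta$ for which $\beta_0\pi_0(Z)+\beta_1\pi_1(Z)$ is constant. By hypothesis, no such vector has two positive coordinates. Hence $\mathcal U$ is the whole plane or a line containing a nonzero nonnegative vector.

For mean-zero $a$, we have $\mathbb E[a(Z)P_y^Z]=\mathbb E[a(Z)\pi_y(Z)](G_1-G_0)$. Also $P_0-P_1$ is a nonzero multiple of $G_1-G_0$. Rescaling $a$ therefore gives (6), and identification follows as in (a). ∎

### A.8 Proof of Proposition 3

Let $X_v$ be atomless, with $m=0.4$ or $m=0.6$ with equal probability. For small $\delta>0$, choose a set $A\subset\{m=0.4\}$ of values of $X_v$ with probability $\delta$. Put $\Phi=1$ if $m=0.6$, or if $X_v\in A$ and $X_s=1$. Put $\Phi=0$ otherwise.

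The classifier that predicts $0.6$ on $\{\Phi=1\}$ and $0.4$ on $\{\Phi=0\}$ has risk
$$H(Y\mid X_v)-\delta\,(0.4\cdot0.8-0.6\cdot0.2)\log\tfrac32=H(Y\mid X_v)-0.2\,\delta\log\tfrac32 .$$
The probabilities $P(Y=1\mid\Phi,Z)$ are within $O(\delta)$ of these predictions. Hence $\Pi(\Phi)\le I(Y;Z\mid\Phi)=O(\delta^2)$.

On the event $\{X_v\in A,\,X_s=1\}$, which has probability $0.44\,\delta$, the prediction $f_\Phi$ differs from $m$ by $0.2+O(\delta)$. So $\operatorname{Err}(\Phi)$ is at least a constant multiple of $\delta$. Taking $\delta=c_0/\lambda$ with a sufficiently small constant $c_0$ proves the claim. ∎
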